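\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry,natbib}

\newcommand\n{\llbracket n\rrbracket}
\newcommand\Sn{\mathfrak{S}_n}
\newcommand\Qn{\mathcal{Q}_n}
\newcommand\Hn{\mathbb{H}_n}
\newcommand\Z{\mathbb{Z}}
\newcommand\I{\mathbb{I}}
\newcommand\PP{\mathbb{P}}
\newcommand\E{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Multiresolution Analysis Framework\\ for Top-$k$ Rankings of Arbitrary Subsets of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preference data are usually censored twice: a respondent is shown only some of the items, and reports only her first few choices among them. Sibony, Cl\'emen\c{c}on and Jakubowicz constructed a multiresolution analysis (MRA) for the first kind of censoring. It block-diagonalizes the marginals of a function of rankings on all subsets of items, provided that each subset is ranked completely.

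We construct an MRA for both kinds at once. A single integer basis, with values in $\{-1,0,1\}$, diagonalizes the top-$k$ marginals on all subsets and for all $k$, together with their joint marginals on disjoint subsets. It gives the identifiable parameters of every design made of such observations. Its wavelet transform takes $O(kN)$ additions on a table of $N$ top-$k$ rankings, which is $O(m\cdot m!)$ for complete rankings of $m$ items, against $O((m!)^2)$ for the original transform. We also determine exactly which families of incomplete rankings with ties can be added to the complete rankings of subsets without losing the existence of an MRA. They consist of top-$k$ and bottom-$k$ rankings that satisfy an explicit separation condition.
\end{abstract}

\section{Introduction}

Ballots, purchases, survey answers and judgments on the results of a query all carry ordinal information on a set of items $\n=\{1,\dots,n\}$. A common way to analyze them, going back to \citet{BM60}, is to assume that each respondent holds a full ranking of $\n$, drawn from an unknown distribution $p$, and that only a part of this ranking is observed. Since the observed part varies among respondents, one has to know which components of $p$ each observation reveals, and which components two different observations have in common.

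For \emph{incomplete rankings}, where a subset $A\subset\n$ is ranked from first to last, this problem was solved by \citet{SCJ16}. Their multiresolution decomposition splits a function on the rankings of $A$ into components indexed by the subsets $B\subset A$. The component of $B$ has dimension $d_{|B|}$, the number of derangements of $B$, and taking the marginal on $A'\subset A$ amounts to keeping the components with $B\subset A'$.

In many situations the subset is not ranked to the end. A customer picks one product from an assortment, and a voter lists three of the candidates. Such observations are top-$k$ rankings of a subset, a special case of \emph{incomplete rankings with ties}. The extension of the MRA to rankings with ties is left as a research direction in \citet[Subsection 7.4]{SCJ16}, where it is suggested to complete them first by some other statistical method. The present article gives an exact decomposition for top-$k$ rankings of subsets, and shows how far such a decomposition can go.

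\subsection{Our contributions}

\begin{enumerate}
\item We extend the multiresolution decomposition to all top-$k$ rankings of all subsets, and to several such rankings given by one respondent on disjoint subsets (Theorem \ref{th:main}). The new decomposition is finer, is explicit, and holds over the integers. Grouping its components gives back the theorem of \citet{SCJ16}, with different synthesis operators.
\item We deduce the identifiable parameters of any design made of these observations, and all the linear relations between its marginals (Theorem \ref{th:ident}).
\item We compute the wavelet transform and its inverse with at most $35kN$ additions and subtractions on a table of $N$ top-$k$ rankings (Theorem \ref{th:fwt}).
\item We give a necessary and sufficient condition for the MRA of incomplete rankings to extend to a family of rankings with ties (Theorem \ref{th:class}). In particular, no choice of basis accommodates best--worst choices on four or more items, or the unordered choice of two items among four.
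\end{enumerate}

\subsection{Related work}

The MRA of incomplete rankings was introduced in \citet{CJS14}, which also contains a wavelet basis, and was developed in \citet{SCJ15,SCJ16}. It takes the dimension of its components from \citet{RSW14}. Top-$k$ rankings of the whole set $\n$ are covered by harmonic analysis \citep{Diaconis88} and by the coset-based MRA of \citet{KD12}. Neither of the latter is adapted to the marginals on subsets. Top-$k$ rankings of varying subsets have been studied through parametric models \citep[see for instance][]{FT22}.

Without a parametric assumption, the case $k=1$ is well understood. \citet{Falmagne78} characterized the systems of choice probabilities, and \citet{DS22} computed the dimension of the polytope that they form. The recent article of \citet{MS26} is the closest to ours on this side. It decomposes the information carried by first choices along the subsets, computes the dimension of the best--worst polytope, and notes that for best--worst choices the contributions of the subsets need not be in direct sum. The functions $g_\alpha$ used below appear in its Lemma 4.1, up to the order of the letters. We are not aware of an earlier decomposition that covers the values of $k$ between first choices and complete rankings, or of a classification such as Theorem \ref{th:class}.

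Our algebraic tools are classical. The basis of Lemma \ref{lem:strings} is a form of the description of proper polynomials by products of commutators, which goes back to \citet{Specht50} \citep[see][Chapter 4]{Drensky00}. Its index set is a variant of the hook factorization of \citet{Gessel91}, and \citet{MW19} use related products for the homology of the complex of injective words. Lemma \ref{lem:pbw} and the product formula \eqref{eq:product} follow the pattern of the Poincar\'e--Birkhoff--Witt theorem and of its dual basis \citep{Reutenauer93}. When no ranking is truncated, that theorem already gives a decomposition along set partitions \citep[see][]{AM17}. What we add is a choice of commutators, and of their order, for which truncation becomes diagonal too. All the facts that we need are proved here.

\subsection{Outline of the paper}

\begin{itemize}
\item Section \ref{sec:setting} defines the observations and their marginals.
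\item Section \ref{sec:mra} states the properties of the MRA representation, and Section \ref{sec:construction} constructs it.
\item Section \ref{sec:ties} treats general ties, and Section \ref{sec:discussion} discusses other kinds of observations.
\item The Appendix contains the analysis of the fast transform and two remaining proofs.
\end{itemize}

\section{Setting for the analysis of truncated incomplete rankings}
\label{sec:setting}

Throughout, $n\ge2$. For a finite set $E$, we write $L(E)$ for the space of real functions on $E$, and we identify each element of $E$ with its Dirac function. A \emph{$\Z$-basis} of $L(E)$ is a basis of the group of integer-valued functions. Any $|E|$ elements that generate this group form a $\Z$-basis.

A ranking $a_1\succ\dots\succ a_m$ is written as the word $\pi=a_1\dots a_m$, and $c(\pi)=\{a_1,\dots,a_m\}$ is its content. The set of rankings of content $A$ is $\Gamma(A)$. Thus $\Sn=\Gamma(\n)$, and $\Gamma(\emptyset)$ consists of the empty word. We write $\pi_{|A}$ for the word obtained from $\pi$ by deleting the letters outside $A$. The derangement numbers are $d_0=1$, $d_1=0$, $d_2=1,\dots$; they are determined by $\sum_i\binom mi d_i=m!$.

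\subsection{Observations and marginals}

An \emph{observation} is a map $o$ from $\Sn$ onto a finite set $\Gamma(o)$ of answers. Its linear extension $M_o:L(\Sn)\to L(\Gamma(o))$ is the \emph{marginal operator}. If $\Sigma$ has law $p$, then $o(\Sigma)$ has law $M_op$.

\begin{definition}[Existence of an MRA]
\label{def:mra}
A family of observations \emph{admits an MRA} if $L(\Sn)$ has a basis such that, for every $o$ in the family, $\ker M_o$ is spanned by a subset of this basis.
\end{definition}

In such a basis each marginal keeps some of the coordinates and erases the others. The theorem of \citet{SCJ16} shows that the maps $\sigma\mapsto\sigma_{|A}$ admit an MRA. Definition \ref{def:mra} asks for nothing beyond this property, so a negative result excludes every variant of the construction.

\subsection{Questions and questionnaires}

It is convenient to describe a top-$k$ ranking by the number of items that it leaves unranked.

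\begin{definition}[Questions and questionnaires]
A \emph{top question} is a pair $(A,r)$, with a \emph{menu} $A\subset\n$ and $1\le r<|A|$. The answer of $\sigma\in\Sn$ is the word made of the first $|A|-r$ letters of $\sigma_{|A}$. A \emph{questionnaire} is a set $q=\{(A_1,r_1),\dots,(A_t,r_t)\}$ of $t\ge0$ top questions with pairwise disjoint menus. The answer of $\sigma$ to $q$ is the tuple of its answers to the $t$ questions. The set of questionnaires is $\Qn$.
\end{definition}

The question $(A,|A|-1)$ asks for a first choice. The question $(A,1)$ asks for a complete ranking of $A$, and we identify its set of answers with $\Gamma(A)$. A single question is regarded as a questionnaire. As the menus are disjoint, all tuples of answers occur, so
\[
L(\Gamma(q))=\bigotimes_{i=1}^t L(\Gamma(A_i,r_i))\qquad\text{and}\qquad|\Gamma(q)|=\prod_{i=1}^t\frac{|A_i|!}{r_i!}.
\]

For $b,q\in\Qn$, write $b\preceq q$ if for each $(B,s)\in b$ there is $(A,r)\in q$ with $B\subset A$ and $s\ge r$. This is a partial order, with least element $\emptyset$ and greatest element $(\n,1)$. The answer to $(A,r)$ lists in order all the items of any $B\subset A$, except at most $r$ of them, which are the last ones. Hence, if $b\preceq q$, the answer to $b$ is a function of the answer to $q$. We also write $M_b$ for the resulting operator $L(\Gamma(q))\to L(\Gamma(b))$, so that $M_bM_q=M_b$.

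\subsection{Limits of the existing decomposition}

The synthesis operators of \citet{SCJ16} are not compatible with truncation. For $n=3$ they send the component $12-21$ to $\frac12(123+312-213-321)$, whose first-choice marginal is not zero. The same holds for the two other pairs. On the other hand, the component of $\{1,2,3\}$ is already mapped onto all first-choice marginals of sum zero. A first choice therefore mixes four components, and new synthesis operators are needed.

\section{The MRA representation}
\label{sec:mra}

\subsection{Definitions}

The information specific to a questionnaire is the information that no smaller questionnaire sees.

\begin{definition}[Feature space]
For $b\in\Qn$, let
\[
H_b=\{F\in L(\Gamma(b))\mid M_{b'}F=0\text{ for all }b'\preceq b,\ b'\ne b\}.
\]
The feature space is the external direct sum $\Hn=\bigoplus_{b\in\Qn}H_b$.
\end{definition}

For $r\ge1$, define the numbers $\kappa(m,r)$ by
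\begin{equation}
\label{eq:kappa}
\sum_{m\ge0}\kappa(m,r)\frac{z^m}{m!}=\log\frac{1-G_r(z)}{1-G_{r+1}(z)},\qquad G_r(z)=\sum_{j=2}^r(j-1)\frac{z^j}{j!}.
\end{equation}
Their first values are given in Table \ref{tab:kappa}.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
$m=2$ & 1\\
$m=3$ & 0 & 2\\
$m=4$ & 3 & 0 & 3\\
$m=5$ & 0 & 20 & 0 & 4\\
$m=6$ & 30 & 40 & 45 & 0 & 5
\end{tabular}
\caption{Values of $\kappa(m,r)$}
\label{tab:kappa}
\end{table}

\subsection{Main properties}

\begin{theorem}[Multiresolution decomposition]
\label{th:main}
There are linear operators $\phi_q:\Hn\to L(\Gamma(q))$ such that, for every $q\in\Qn$,
\[
L(\Gamma(q))=\bigoplus_{b\preceq q}\phi_q(H_b),
\]
and the following properties hold.
\begin{enumerate}
\item The operator $\phi_q$ is injective on $H_b$ if $b\preceq q$, and zero on $H_b$ otherwise. It is the identity on $H_q$.
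\item If $q'\preceq q$, then $M_{q'}\phi_q=\phi_{q'}$.
\item $\dim H_b=\prod_{(B,s)\in b}\kappa(|B|,s)$.
\item Each $H_b$ has an explicit basis such that, for every $q$, the images under $\phi_q$ of the bases of the spaces $H_b$ with $b\preceq q$ take their values in $\{-1,0,1\}$ and form a $\Z$-basis of $L(\Gamma(q))$.
\end{enumerate}
In particular, $\Qn$ admits an MRA.
\end{theorem}

The proof is given in Section \ref{sec:construction}. By the theorem, each $F\in L(\Gamma(q))$ has a unique expansion $F=\sum_{b\preceq q}\phi_q\Psi_bF$ with $\Psi_bF\in H_b$. We call $(\Psi_bF)_{b\preceq q}$ the \emph{wavelet transform} of $F$. Properties 1 and 2 give
\begin{equation}
\label{eq:local}
\Psi_bM_{q'}F=\Psi_bF\qquad\text{for }b\preceq q'\preceq q.
\end{equation}

\begin{remark}[Complete rankings of subsets]
Let $c(b)$ be the union of the menus of $b$. Then $b\preceq(A,1)$ if and only if $c(b)\subset A$. So the space of functions on $\Gamma(B)$ with zero marginals on all proper subsets, which is the component of $B$ in \citet{SCJ16}, splits as $\bigoplus_{c(b)=B}\phi_{(B,1)}(H_b)$. The maps $\phi_{(B,1)}X\mapsto\phi_{(A,1)}X$ are synthesis operators with all the properties stated in their multiresolution decomposition theorem. The dimension $d_{|B|}$ follows because the dimensions of the components of the subsets of $A$ add up to $|A|!$.
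\end{remark}

\begin{remark}[Relabeling the items]
\label{rk:equiv}
Our operators use the order of the labels. Symmetric ones are obtained, at the cost of Property 4, by setting $\bar\phi_q=\frac1{n!}\sum_\tau T_\tau^{-1}\phi_{\tau(q)}T_\tau$, where $T_\tau$ relabels the items by the permutation $\tau$. Since $T_\tau H_b=H_{\tau(b)}$, these operators satisfy Property 2, vanish on $H_b$ for $b\not\preceq q$, and are the identity on $H_q$. Suppose that $\sum_{b\preceq q}\bar\phi_qX_b=0$ with $X_b\in H_b$ not all zero. Applying $M_b$ for a minimal $b$ with $X_b\ne0$ gives a contradiction. This proves Property 1 and, by counting dimensions, the decomposition.
\end{remark}

\subsection{Multiresolution interpretation}

A component is now localized in three ways. The set $c(b)$ says which items must be shown. The menus of $b$ say which of them must be compared with each other. The integers $s$ say how far down each menu must be ranked.

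\begin{example}
For $n=3$, the construction below writes every distribution $p$ as
\begin{align*}
p=123&+\PP[2\succ1]\,(321-312)+\PP[3\succ1]\,(231-213)+\PP[3\succ2]\,(132-123)\\
&+\PP[2\text{ is first}]\,(213-123-321+312)+\PP[3\text{ is first}]\,(312-132-231+213).
\end{align*}
Besides the term $123$, a pairwise comparison sees one term of the first line, and a first choice among the three items sees the second line.
\end{example}

\subsection{Identifiability issues}

A \emph{design} is a nonempty set $\mathcal A\subset\Qn$. Let $\bar{\mathcal A}$ be the set of all $b$ such that $b\preceq q$ for some $q\in\mathcal A$. As $p$ ranges over the probability distributions on $\Sn$, the family $(M_qp)_{q\in\mathcal A}$ ranges over a polytope. Its dimension $\delta(\mathcal A)$ is the number of identifiable parameters.

\begin{theorem}[Identifiable parameters]
\label{th:ident}
Let $\mathcal A$ be a design.
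\begin{enumerate}
\item The families $(M_qp)_{q\in\mathcal A}$ and $(\Psi_bp)_{b\in\bar{\mathcal A}}$ determine each other, and $\delta(\mathcal A)=\sum_{b\in\bar{\mathcal A},\,b\ne\emptyset}\dim H_b$.
\item Functions $F_q\in L(\Gamma(q))$, $q\in\mathcal A$, are the marginals of a single $F\in L(\Sn)$ if and only if $M_bF_q=M_bF_{q'}$ whenever $b\preceq q$ and $b\preceq q'$. If the $F_q$ are also integer-valued, $F$ can be taken integer-valued.
\item If $\mathcal A$ consists of single questions, then, summing over the single questions in $\bar{\mathcal A}$,
\[
\delta(\mathcal A)=\sum_{(B,s)\in\bar{\mathcal A}}s\binom{|B|}{s+1}d_{|B|-s-1}.
\]
\item If $1\le k<n$ and $\mathcal A$ consists of all the questions $(A,r)$ with $|A|-r\le k$, then
\[
\delta(\mathcal A)=\sum_{i=0}^{k-1}\binom ni d_i\left[(n-i-2)2^{n-i-1}+1\right].
\]
\end{enumerate}
\end{theorem}

For $k=1$, the last formula is that of \citet{DS22}. It gives the same value for $k=2$, in agreement with the elementary identity
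\[
\PP[\Sigma_{|A}\text{ starts with }xy]=\PP[y\text{ is first in }A\setminus\{x\}]-\PP[y\text{ is first in }A].
\]
Each further position adds parameters. For $n=5$ and $k=1,2,3,4$, the values are $49$, $49$, $99$ and $119$.

\subsection{Fast Wavelet Transform}

We count the arithmetic operations performed on the values of a function. The sequence of operations depends only on the questionnaire.

\begin{theorem}[Complexity of the transform]
\label{th:fwt}
Let $q\in\Qn$, $N=|\Gamma(q)|$ and $K=\sum_{(A,r)\in q}(|A|-r)$. The $N$ coordinates of a function $F\in L(\Gamma(q))$ in the basis of Theorem \ref{th:main} can be computed from its $N$ values with at most $35KN$ additions and subtractions. The same bound holds for the inverse transform.
\end{theorem}

The proof is in Appendix \ref{app:fwt}. For top-$k$ rankings of $m$ items the cost is at most $35km^k$, whatever the value of $n$. For complete rankings it is at most $35m\cdot m!$. The bound of \citet[Subsection 3.5]{SCJ16} is of order $m!$ times the size of the support of $F$. It is therefore of order $(m!)^2$ for a general function, although it remains smaller than ours for a function with very few nonzero values.

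\section{The construction of the MRA representation}
\label{sec:construction}

We compute in the free associative algebra on the letters $1,\dots,n$. The product is concatenation, and $[Y,Z]=YZ-ZY$.

\subsection{Brackets, restriction and truncation}

A letter is a \emph{bracket}, and if $Y$ and $Z$ are brackets with disjoint contents then $[Y,Z]$ is a bracket. A bracket of content $B$ belongs to $L(\Gamma(B))$.

For disjoint sets $A_1,\dots,A_t$, the map
\[
\rho_{A_1,\dots,A_t}:\pi\mapsto\pi_{|A_1}\otimes\dots\otimes\pi_{|A_t}
\]
extends to a homomorphism of algebras. Let $P_j$ be the linear map that sends a word of length at least $j$ to its prefix of length $j$. We identify $P_0X$ with the sum of the coefficients of $X$. For $q=\{(A_1,r_1),\dots,(A_t,r_t)\}$ and $k_i=|A_i|-r_i$, one has
\begin{equation}
\label{eq:factor}
M_q=(P_{k_1}\otimes\dots\otimes P_{k_t})\,\rho_{A_1,\dots,A_t}.
\end{equation}
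If $Y\in L(\Gamma(B))$ and $Z\in L(\Gamma(C))$ with $B\cap C=\emptyset$, then
\begin{equation}
\label{eq:prefix}
P_j(YZ)=\begin{cases}(P_0Z)\,P_jY&\text{if }j\le|B|,\\ Y\,P_{j-|B|}Z&\text{if }j\ge|B|.\end{cases}
\end{equation}

\begin{lemma}
\label{lem:brackets}
Let $\rho=\rho_{A_1,\dots,A_t}$.
\begin{enumerate}
\item Let $X$ be a bracket of content $B$, with $|B|\ge2$. If $B\subset A_i$, then $\rho X=1\otimes\dots\otimes X\otimes\dots\otimes1$, with $X$ in the $i$th factor. If $B$ is contained in no $A_i$, then $\rho X=0$.
\item If $X$ is a product of brackets with disjoint contents, then all the $P_jX$ take their values in $\{-1,0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first case is clear. For the second, write $X=[Y,Z]$ and argue by induction. If $\rho Y$ or $\rho Z$ is zero, we are done. Otherwise each of $Y,Z$ is either a letter outside all the $A_i$, which is sent to the unit, or has its content in some $A_i$. They do not both have their content in the same $A_i$, so $\rho Y$ and $\rho Z$ commute.

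2. The property holds for letters, and by \eqref{eq:prefix} it passes from $Y$ and $Z$ to $YZ$. It also passes to $[Y,Z]$. Indeed $P_0[Y,Z]=0$, and for $j\ge1$ the supports of $P_j(YZ)$ and $P_j(ZY)$ are disjoint, since their words have different first letters.
\end{proof}

\subsection{A Haar basis made of brackets}

\begin{definition}[Atoms]
An \emph{atom} is a pair $\alpha=(C,a)$ with $C\subset\n$ and $a\in C\setminus\{\min C\}$. Its content is $C$ and its size is $|C|\ge2$. If $x_1<\dots<x_{|C|-1}$ are the elements of $C\setminus\{a\}$, we set
\[
g_\alpha=[\dots[[a,x_1],x_2],\dots,x_{|C|-1}].
\]
\end{definition}

If $P_0Y=0$ and $x$ is a new letter, \eqref{eq:prefix} gives $P_1[Y,x]=P_1Y$. Hence $P_0g_\alpha=0$ and $P_1g_\alpha=a-x_1$, where $x_1=\min C$. For a ranking $w$ of $j$ items outside $C$, it follows that
\begin{equation}
\label{eq:haar}
P_i(wg_\alpha)=0\quad\text{for }i\le j,\qquad P_{j+1}(wg_\alpha)=wa-wx_1.
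\end{equation}
Thus $wg_\alpha$ behaves as a Haar wavelet at the node $w$ of the tree of prefixes. Let $u_A$ be the increasing word of content $A$.

\begin{lemma}
\label{lem:haar}
Let $|A|=m\ge2$. The word $u_A$ and the elements $wg_\alpha$, for $\alpha=(C,a)$ with $C\subset A$ and $w\in\Gamma(A\setminus C)$, form a $\Z$-basis of $L(\Gamma(A))$.
\end{lemma}

\begin{proof}
Let $F$ be integer-valued. After subtracting $(P_0F)u_A$, we have $P_0F=0$. Suppose that $P_jF=0$ for some $j\le m-2$. For each $w$ of length $j$, the numbers $P_{j+1}F(wa)$, for $a\in A\setminus c(w)$, add up to zero. By \eqref{eq:haar}, subtracting
\begin{equation}
\label{eq:step}
\sum_{|w|=j}\ \sum_{\alpha=(A\setminus c(w),\,a)}P_{j+1}F(wa)\,wg_\alpha
\end{equation}
from $F$ gives $P_{j+1}F=0$. We end with $P_{m-1}F=0$, that is $F=0$. So the family generates the integer-valued functions. For $1\le r\le m$, a telescoping sum gives
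\begin{equation}
\label{eq:count}
1+\sum_{l=r+1}^m(l-1)\frac{m!}{l!}=\frac{m!}{r!}.
\end{equation}
There are $(l-1)m!/l!$ pairs $(w,\alpha)$ with $\alpha$ of size $l$. The case $r=1$ thus shows that the family has $m!$ elements.
\end{proof}

We now apply the lemma again to the prefixes $w$. A \emph{string} is a sequence $\omega=(\alpha_1,\dots,\alpha_s)$, with $s\ge0$, of atoms with disjoint contents. The union of these contents is $c(\omega)$. A string is \emph{$r$-visible} if it is empty or if its last atom has size greater than $r$. For $c(\omega)\subset A$, set
\[
e^A_\omega=u_{A\setminus c(\omega)}\,g_{\alpha_1}\cdots g_{\alpha_s}.
\]

\begin{lemma}
\label{lem:strings}
The $e^A_\omega$, for $c(\omega)\subset A$, form a $\Z$-basis of $L(\Gamma(A))$. For $1\le r\le|A|$, exactly $|A|!/r!$ of these strings are $r$-visible. Exactly $d_{|A|}$ strings have content $A$.
\end{lemma}

\begin{proof}
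The first claim is trivial for $|A|\le1$. In general it follows by induction from Lemma \ref{lem:haar}: for each $\alpha=(C,a)$, replace the words $w\in\Gamma(A\setminus C)$ by the basis $(e^{A\setminus C}_{\omega'})$. In particular, $|A\setminus C|!$ strings end with $\alpha$, and the second claim is \eqref{eq:count}. The third follows because $|A|!$ strings have their content in $A$, for every $A$.
\end{proof}

\subsection{The wavelet basis}

A last change of basis is needed to handle several menus. Order the atoms totally, first by size and then lexicographically. A \emph{cluster} is a nonempty string $\xi=(\alpha_1,\dots,\alpha_s)$ whose last atom is its largest. Its \emph{level} $\ell(\xi)$ is the size of this atom. We attach to it the bracket
\[
g_\xi=[g_{\alpha_1},[g_{\alpha_2},\dots,[g_{\alpha_{s-1}},g_{\alpha_s}]\dots]].
\]
Cut a string $\omega$ after each atom that is larger than all the later ones. This is the unique way to write $\omega$ as a concatenation $\xi_1\cdots\xi_v$ of clusters with decreasing last atoms. Strings are thereby in bijection with sets of clusters with disjoint contents. The levels satisfy $\ell(\xi_1)\ge\dots\ge\ell(\xi_v)$, so
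\begin{equation}
\label{eq:visible}
\omega\text{ is $r$-visible if and only if all its clusters have level greater than }r.
\end{equation}

\begin{definition}[Wavelets]
For $\omega=\xi_1\cdots\xi_v$ and $A\supset c(\omega)$, set
\[
\psi^A_\omega=u_{A\setminus c(\omega)}\,g_{\xi_1}\cdots g_{\xi_v},\qquad\psi_\omega=\psi^{\n}_\omega.
\]
The \emph{type} of $\omega$ is the questionnaire $b(\omega)=\{(c(\xi_j),\ell(\xi_j)-1)\mid1\le j\le v\}$.
\end{definition}

\begin{lemma}
\label{lem:pbw}
The $\psi^A_\omega$, for $c(\omega)\subset A$, form a $\Z$-basis of $L(\Gamma(A))$.
\end{lemma}

\begin{proof}
Expand $g_\xi$ as a signed sum of products of the $g_{\alpha_i}$. The only product that ends with $g_{\alpha_s}$ is $g_{\alpha_1}\cdots g_{\alpha_s}$, and its sign is positive. Hence $\psi^A_\omega=e^A_\omega+\sum\pm e^A_{\omega'}$, where each $\omega'\ne\omega$ is obtained by rearranging atoms within the clusters of $\omega$, and each rearranged cluster has its largest atom moved to the left.

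To an arrangement of the atoms of $\omega$, attach the list of the positions of the largest atom, the second largest, and so on. Let $\xi_j$ be the first cluster rearranged in $\omega'$. The atoms larger than the last atom of $\xi_j$ lie in $\xi_1,\dots,\xi_{j-1}$ and have not moved. So the list of $\omega'$ is lexicographically smaller than that of $\omega$. The change of basis is therefore unitriangular.
\end{proof}

\begin{proposition}[Marginals of the wavelets]
\label{prop:marg}
Let $q=\{(A_1,r_1),\dots,(A_t,r_t)\}$ and $k_i=|A_i|-r_i$. If $b(\omega)\not\preceq q$, then $M_q\psi_\omega=0$. If $b(\omega)\preceq q$, then
\begin{equation}
\label{eq:tensor}
M_q\psi_\omega=\bigotimes_{i=1}^tP_{k_i}\psi^{A_i}_{\omega_i},
\end{equation}
where $\omega_i$ is made of the clusters of $\omega$ with content in $A_i$. The functions \eqref{eq:tensor}, for $b(\omega)\preceq q$, form a $\Z$-basis of $L(\Gamma(q))$ with values in $\{-1,0,1\}$.
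\end{proposition}

\begin{proof}
We use \eqref{eq:factor} and Lemma \ref{lem:brackets}. If the content of some cluster lies in no menu, then $M_q\psi_\omega=0$. Otherwise \eqref{eq:tensor} holds. In that case, by \eqref{eq:visible}, one has $b(\omega)\preceq q$ if and only if each $\omega_i$ is $r_i$-visible.

Suppose that $\omega_i$ is not $r_i$-visible. Then every atom of its last cluster has size at most $r_i$. So $\psi^{A_i}_{\omega_i}$ is a linear combination of elements $wg_\alpha$ with $|w|\ge k_i$, and $P_{k_i}\psi^{A_i}_{\omega_i}=0$ by \eqref{eq:haar}. This proves the first two claims.

The operator $M_q$ is onto on integer-valued functions. By Lemma \ref{lem:pbw}, the $M_q\psi_\omega$ with $b(\omega)\preceq q$ therefore generate the integer-valued functions on $\Gamma(q)$. They are indexed by the tuples $(\omega_1,\dots,\omega_t)$ in which $\omega_i$ is $r_i$-visible and $c(\omega_i)\subset A_i$. By Lemma \ref{lem:strings} there are $\prod_i|A_i|!/r_i!=|\Gamma(q)|$ such tuples, so we have a $\Z$-basis. Its values are given by Lemma \ref{lem:brackets}.
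\end{proof}

\subsection{The multiresolution decomposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{prop:marg}, any $F\in L(\Gamma(b))$ is uniquely a sum $\sum_{b(\omega)\preceq b}\lambda_\omega M_b\psi_\omega$. For $b'\preceq b$, one has $M_{b'}F=\sum_{b(\omega)\preceq b'}\lambda_\omega M_{b'}\psi_\omega$, which is zero if and only if all the $\lambda_\omega$ in this sum are zero. Hence the $M_b\psi_\omega$ with $b(\omega)=b$ form a basis of $H_b$. Define
\[
\phi_q\left(M_{b(\omega)}\psi_\omega\right)=M_q\psi_\omega.
\]
The decomposition and Properties 1 and 4 now restate Proposition \ref{prop:marg}. Property 2 follows from $M_{q'}M_q=M_{q'}$.

A string of type $b$ is a choice, for each $(B,s)\in b$, of a cluster of content $B$ and level $s+1$. It remains to count these clusters. Atoms of size at most $r$ have exponential generating function $G_r$, so sets of $j$ such atoms with disjoint contents have generating function $G_r^j/j!$. Each set gives $(j-1)!$ clusters. Clusters of level at most $r$ thus have generating function $\sum_{j\ge1}G_r^j/j=-\log(1-G_r)$. Taking the difference between two consecutive levels gives \eqref{eq:kappa}, and Property 3 follows.
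\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ident}]
1. By \eqref{eq:local}, the wavelet transform of $M_qp$ is $(\Psi_bp)_{b\preceq q}$. This proves the first claim and shows that $(M_q)_{q\in\mathcal A}$ has rank $\sum_{b\in\bar{\mathcal A}}\dim H_b$. The probability distributions affinely span the hyperplane $\Psi_\emptyset p=1$, which gives $\delta(\mathcal A)$.

2. The condition is clearly necessary. If it holds, then by \eqref{eq:local} the coordinate $\lambda_\omega$ of $F_q$ on $M_q\psi_\omega$ is the same for all $q\in\mathcal A$ with $b(\omega)\preceq q$. Take $F=\sum_{b(\omega)\in\bar{\mathcal A}}\lambda_\omega\psi_\omega$. The $\lambda_\omega$ are integers if the $F_q$ are integer-valued.

3. By part 1, $\delta(\mathcal A)$ is the number of nonempty strings with type in $\bar{\mathcal A}$. Let $\omega$ have content $B$ and a last atom of size $s+1$. By \eqref{eq:visible}, $b(\omega)\preceq(A,r)$ if and only if $(B,s)\preceq(A,r)$. For given $(B,s)$ there are $s\binom{|B|}{s+1}$ choices for the last atom and $d_{|B|-s-1}$ for the rest of the string.

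4. Here $(B,s)\in\bar{\mathcal A}$ if and only if $|B|-s\le k$. This says that the atoms before the last one cover $i\le k-1$ items. They can be chosen in $\binom nid_i$ ways, and the last atom in $\sum_{l\ge2}(l-1)\binom{n-i}l=(n-i-2)2^{n-i-1}+1$ ways.
\end{proof}

\section{Extension to incomplete rankings with ties}
\label{sec:ties}

\subsection{The families that admit an MRA}

A \emph{question with ties} is a pair $(A,D)$, where $D$ is a nonempty subset of $\{1,\dots,|A|-1\}$. The answer of $\sigma$ is the ordered partition of $A$ obtained by cutting $\sigma_{|A}$ after each position in $D$. Every incomplete ranking with ties that has at least two blocks is the answer to such a question.

The top question $(A,r)$ corresponds to $D=\{1,\dots,|A|-r\}$. Its mirror image, with $D=\{r,\dots,|A|-1\}$, is the \emph{bottom question} $(A,r)$. A \emph{questionnaire with ties} is a set of questions with ties on disjoint menus. A question \emph{occurs} in a family if it belongs to one of its questionnaires.

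\begin{theorem}[Classification]
\label{th:class}
Let $\mathcal F$ be a family of questionnaires with ties which contains the complete ranking $(A,1)$ for every $A$ with $|A|\ge2$. Then $\mathcal F$ admits an MRA if and only if the two following conditions hold.
\begin{enumerate}
\item[(i)] Every question that occurs in $\mathcal F$ is a top question or a bottom question.
\item[(ii)] If a top question $(A,r)$ and a bottom question $(A',r')$ occur in $\mathcal F$, with $r,r'\ge2$, then $|A\cap A'|\le\max(r,r')$.
\end{enumerate}
In particular, no further questionnaire with ties can be added to $\Qn$.
\end{theorem}

The last claim follows from the two conditions, because a bottom question $(A,r)$ with $r\ge2$ and the top question $(A,r)$ violate (ii).

We work with the dual form of Definition \ref{def:mra}. Let $V_o=(\ker M_o)^\perp$, for the usual inner product. This is the space of functions of $\sigma$ that depend only on $o(\sigma)$. Passing to the dual basis, a family admits an MRA if and only if some basis of $L(\Sn)$ contains a basis of each $V_o$. Given such a basis, call a subspace \emph{coordinate} if it is spanned by basis elements. Sums and intersections of coordinate subspaces are coordinate, and they satisfy
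\begin{equation}
\label{eq:distrib}
U\cap\sum_iU_i=\sum_i(U\cap U_i).
\end{equation}

Let $V(A)$ be the space of functions of $\sigma_{|A}$, which we also view as functions on $\Gamma(A)$. Let $V(A,D)$ consist of those that are unchanged when the positions $i$ and $i+1$ of $\sigma_{|A}$ are exchanged, for every $i\notin D$. This is the space $V_o$ of the question $(A,D)$. The space $V(A,\emptyset)$ consists of the constants, and $V(A,D)\cap V(A,D')=V(A,D\cap D')$. Set
\[
V^<(A)=\sum_{a\in A}V(A\setminus\{a\}),\qquad D^-=\{i\mid i\in D\text{ and }i+1\in D\}.
\]

\begin{lemma}
\label{lem:inter}
For $a\in A$, one has $V(A,D)\cap V(A\setminus\{a\})=V(A\setminus\{a\},D^-)$.
\end{lemma}

\begin{proof}
Exchange the positions $j,j+1$ in a ranking of $A$. The induced ranking of $A\setminus\{a\}$ is either unchanged, or has its positions $j,j+1$ or $j-1,j$ exchanged. Conversely, the exchange of the positions $i,i+1$ in any ranking of $A\setminus\{a\}$ is induced in this way by $j=i$, on putting $a$ last, and by $j=i+1$, on putting $a$ first. So a function in $V(A\setminus\{a\})$ lies in $V(A,D)$ if and only if it is invariant under the exchanges with $i\notin D$ or $i+1\notin D$.
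\end{proof}

\subsection{Necessity of the conditions}

Suppose that $\mathcal F$ admits an MRA. All the spaces $V(A)$ are then coordinate. If $(A,D)$ belongs to $q\in\mathcal F$, then $V(A,D)=V_q\cap V(A)$. Indeed, two rankings of $A$ with the same answer to $(A,D)$, followed by the same ranking of the other items, have the same answer to $q$. So $V(A,D)$ is coordinate.

Whenever $V(A,D)$ is coordinate, Lemma \ref{lem:inter} and \eqref{eq:distrib} show that each $V(A\setminus\{a\},D^-)$ is coordinate and that
\begin{equation}
\label{eq:star}
V(A,D)\cap V^<(A)=\sum_{a\in A}V(A\setminus\{a\},D^-).
\end{equation}

\medskip\noindent
{\bf Step 1: $D$ is an interval.} Let $m=|A|$, fix $a\in A$, and let $R$ be the rank of $a$ in the ranking of $A$. Since $R=1+\sum_{x\in A\setminus\{a\}}\I\{x\succ a\}$, a polynomial in $R$ of degree at most $m-2$ is a sum of terms that each involve at most $m-1$ items. It therefore lies in $V^<(A)$. These polynomials form a hyperplane in the space of functions of $R$. The functions of $R$ that lie in $V(A,D)$ form a space of dimension $|D|+1$. So the left side of \eqref{eq:star} contains a space of functions of $R$ of dimension at least $|D|$.

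Now apply $\E[\,\cdot\mid R]$, for the uniform law on $\Gamma(A)$, to the right side. The functions in $V(A\setminus\{a\})$ become constants. Let $x\ne a$ and $f\in V(A\setminus\{x\},D^-)$, and let $R_x$ be the rank of $a$ in $A\setminus\{x\}$. A uniform ranking of $A$ is obtained by inserting $x$ at an independent uniform position in a uniform ranking of $A\setminus\{x\}$. Hence $f$ and $R$ are independent given $R_x$, and
\[
\E[f\mid R]=\E[\theta(R_x)\mid R],\qquad\text{where }\theta(i)=\E[f\mid R_x=i].
\]
The invariance of $f$ gives $\theta(i)=\theta(i+1)$ for $i\notin D^-$. Such functions $\theta$ form a space of dimension $|D^-|+1$, which contains the constants. The joint law of $(R_x,R)$ does not depend on $x$. So the image of the whole right side has dimension at most $|D^-|+1$.

As $\E[\,\cdot\mid R]$ fixes the functions of $R$, we get $|D|\le|D^-|+1$. But $|D|-|D^-|$ is the number of maximal intervals of $D$. Hence $D$ is an interval.

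\medskip\noindent
{\bf Step 2: $D$ contains $1$ or $|A|-1$.} Otherwise $D=\{i,\dots,|A|-j\}$ with $i,j\ge2$. Removing items one at a time, we obtain a coordinate space $V(B,\{i\})$ with $|B|=m=i+j$. As $\{i\}^-=\emptyset$, Equation \eqref{eq:star} says that $V(B,\{i\})\cap V^<(B)$ has dimension $1$.

By Lemma \ref{lem:brackets}, $\rho_{B\setminus\{a\}}e^B_\omega$ is zero if $a\in c(\omega)$, and is $e^{B\setminus\{a\}}_\omega$ otherwise. So the $e^B_\omega$ with $c(\omega)=B$ span the common kernel of these restrictions, and $V^<(B)$ is their orthogonal in $L(\Gamma(B))$.

Let $f\in V(B,\{i\})$. In the words of $e^B_\omega$, each atom occupies a fixed interval of positions. If $\omega$ has at least two atoms, one of them, say $\alpha$, lies entirely on one side of the cut. The function $f$ is invariant under permutations of these positions and $P_0g_\alpha=0$, so $f$ is orthogonal to $e^B_\omega$. Only $m-1$ strings of content $B$ have a single atom. Therefore
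\[
\dim\left(V(B,\{i\})\cap V^<(B)\right)\ge\binom mi-(m-1)\ge\binom{m-1}2\ge3.
\]
This contradiction proves (i).

\medskip\noindent
{\bf Step 3: condition (ii).} Suppose that it fails. Reversing all rankings if needed, we may assume that $r\ge r'\ge2$. Take $B\subset A\cap A'$ with $|B|=r+1$. Removing items from $A$ and from $A'$ shows that $U=V(B,\{1\})$ and $U'=V(B,\{r',\dots,r\})$ are coordinate. Fix $a\in B$, and let $f\in U$ and $f'\in U'$ be the indicators that $a$ is first in $B$ and last in $B$. Then
\[
f=\prod_{x\in B\setminus\{a\}}(1-\I\{x\succ a\}),\qquad f'=\prod_{x\in B\setminus\{a\}}\I\{x\succ a\},
\]
so that $f-(-1)^rf'\in V^<(B)$. By \eqref{eq:distrib}, $f$ belongs to $(U\cap U')+(U\cap V^<(B))$. Both terms consist of constants, the first because $r'\ge2$ and the second by \eqref{eq:star}. But $f$ is not constant. This proves (ii).\qed

\subsection{Sufficiency of the conditions}

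Let $(f_\omega)$ be the basis dual to $(\psi_\omega)$. By Proposition \ref{prop:marg}, for $q\in\Qn$ the $f_\omega$ with $b(\omega)\preceq q$ form a basis of $V_q$, and $f_\omega(\sigma)$ is the coordinate of $M_q\sigma$ on $M_q\psi_\omega$. Take $\omega=\xi_1\cdots\xi_v$ and $q=b(\omega)$. The function $M_q\sigma$ is the tensor product of the $M_{b(\xi_j)}\sigma$, and by \eqref{eq:tensor} the basis of $L(\Gamma(q))$ is the tensor product of the bases of the $L(\Gamma(b(\xi_j)))$. Hence, for the pointwise product,
\begin{equation}
\label{eq:product}
f_\omega=f_{\xi_1}\cdots f_{\xi_v},\qquad f_{\xi_j}\in V(c(\xi_j)).
\end{equation}
Let $\bar f_\omega$ be $f_\omega$ composed with the reversal of rankings. These functions have the same properties with respect to bottom questions.

Assume (i) and (ii). Call a set $B$ \emph{low} if $B\subset A'$ and $|B|>r'$ for some bottom question $(A',r')$ with $r'\ge2$ that occurs in $\mathcal F$. For a cluster $\xi$, let $f^*_\xi=\bar f_\xi$ if $c(\xi)$ is low, and $f^*_\xi=f_\xi$ otherwise. For $\omega=\xi_1\cdots\xi_v$, let $f^*_\omega=\prod_jf^*_{\xi_j}$. A product of functions $f^*_\omega$ with disjoint contents is again one of these functions.

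We claim that the $f^*_\omega$ with $c(\omega)\subset A$ form a basis of $V(A)$. There are $|A|!$ of them, so it is enough to show that they span. This is clear for $|A|\le1$, and we argue by induction. Start from the basis $(\bar f_\omega)$ of $V(A)$ if $A$ is low, and from $(f_\omega)$ otherwise. Its members indexed by a single cluster of content $A$ are of the form $f^*_\omega$. By \eqref{eq:product}, every other member is a product of functions in spaces $V(B_j)$, where the $B_j$ are disjoint proper subsets of $A$. By induction it is a linear combination of the $f^*_\omega$. This proves the claim.

In the basis $(f^*_\omega)$ of $L(\Sn)$, every $V(A)$ is thus coordinate. Let $(A,r)$ be a top question that occurs, with $r\ge2$. Its space is spanned by functions $f_\omega$ whose clusters satisfy $c(\xi)\subset A$ and $|c(\xi)|\ge\ell(\xi)>r$. By (ii), none of these contents is low, so $f_\omega=f^*_\omega$. For a bottom question that occurs, with $r\ge2$, all the corresponding contents are low, so $\bar f_\omega=f^*_\omega$. The space of every question that occurs is therefore coordinate. Finally, for $q\in\mathcal F$, the space $V_q$ is spanned by the products of one function from the space of each of its questions. The menus are disjoint, so $V_q$ is coordinate too. The proof of Theorem \ref{th:class} is complete.\qed

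\subsection{The role of the assumptions}

The obstruction does not come from the presence of the complete rankings in $\mathcal F$. It persists without them in symmetric designs with enough items.

\begin{proposition}
\label{prop:symmetric}
Let $\mathcal F$ be a family of single questions with ties, stable under relabeling of the items, whose menus have at most $n/2$ elements. Then $\mathcal F$ admits an MRA if and only if it satisfies (i) and (ii).
\end{proposition}

The restriction to disjoint menus is also forced, even without truncation.

\begin{proposition}
\label{prop:overlap}
Let $o(\sigma)=(\sigma_{|A_1},\dots,\sigma_{|A_t})$, where the menus may overlap. Join two items by an edge if some menu contains both. The relabelings of $o$, together with the complete rankings of all subsets, admit an MRA if and only if this graph is a disjoint union of cliques. In that case $o$ carries the same information as an element of $\Qn$.
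\end{proposition}

Both propositions are proved in Appendix \ref{app:assumptions}.

\section{Discussion and future directions}
\label{sec:discussion}

\subsection{Lists whose length depends on the respondent}

For a single menu, the truncation can be made adaptive. Let $\Delta$ be a family of subsets of a menu $A$ that contains the singletons and is closed under taking subsets. The answer of $\sigma$ to the \emph{stopping rule} $(A,\Delta)$ is the shortest prefix $w$ of $\sigma_{|A}$ such that $A\setminus c(w)\in\Delta$. An example is a voter who lists candidates until she reaches the option ``none of the others'' or has filled $k$ lines.

\begin{proposition}
The family of all stopping rules on all menus admits an MRA, with basis $(e^{\n}_\omega)$.
\end{proposition}

\begin{proof}
Fix $(A,\Delta)$. By Lemma \ref{lem:brackets}, $\rho_Ae^{\n}_\omega$ is $e^A_\omega$ if $c(\omega)\subset A$, and zero otherwise. If the content of $\alpha$ is in $\Delta$, all the words of an element $wg_\alpha\in L(\Gamma(A))$ have the same answer, so its marginal is zero. The strings that remain are the empty one and those with $c(\omega)\subset A$ whose last atom has content $C\notin\Delta$. Their number is $1+\sum_{C\subset A,\,C\notin\Delta}(|C|-1)\,|A\setminus C|!$.

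The answers are the leaves of the tree of prefixes whose internal nodes are the $w$ with $C=A\setminus c(w)\notin\Delta$. Such a node has $|C|$ children, so the same expression counts the answers. As the marginal operator is onto, it sends the remaining basis elements to a basis.
\end{proof}

\subsection{Estimation and positivity}

Suppose that each respondent receives a questionnaire chosen independently of the rankings, and that at least one of these questionnaires is $\succeq b$. By \eqref{eq:local}, the average of $\Psi_b$ over the answers to such questionnaires is an unbiased estimator of $\Psi_bp$, conditionally on the questionnaires. This extends the wavelet empirical estimator of \citet{SCJ15} to data that mix choices, truncated lists and complete rankings, with no need to complete the lists.

Two questions are not addressed here. The basis is not orthogonal, and we do not claim that this estimator has optimal variance. Also, Theorem \ref{th:ident} gives all the linear equations satisfied by the marginals, but not the inequalities that express the nonnegativity of $p$.

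\section{Conclusion}

The multiresolution decomposition of incomplete rankings extends to top-$k$ rankings of arbitrary subsets, observed alone or jointly on disjoint menus. The extension has an integer wavelet basis and a fast transform, and it settles identifiability for every design made of these observations. For rankings with general ties, an extension exists exactly when the questions are top or bottom questions that satisfy the separation condition of Theorem \ref{th:class}. The other formats call for tools that do not rely on simultaneous diagonalization.

\appendix

\section{Proof of Theorem \ref{th:fwt}}
\label{app:fwt}

By \eqref{eq:tensor}, the transform for a questionnaire is obtained by applying the transform of each question along the corresponding axis of the table. It is thus enough to treat one question $(A,r)$. Let $m=|A|$, $k=m-r$ and $N_j=m!/(m-j)!$, so that $N=N_k$. Since $k<m$, one has $N_j\ge2N_{j-1}$ for $1\le j\le k$, and $\sum_{j\le k}N_j\le2N$.

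\begin{lemma}
\label{lem:support}
If $\alpha$ has size $l$ and $1\le h<l$, then $P_hg_\alpha$ has at most $2^h\binom{l-1}{h-1}$ nonzero values.
\end{lemma}

\begin{proof}
Let $\alpha=(C,a)$. The bracket $g_\alpha$ is the sum, over $S\subset C\setminus\{a\}$, of $(-1)^{|S|}$ times the word made of $S$ in decreasing order, then $a$, then the other letters in increasing order. Each set $S$ with $|S|<h$ lies in a set of size $h-1$, so there are at most $2^{h-1}\binom{l-1}{h-1}$ of them.

For $|S|\ge h$, the prefix depends only on the set $S_0$ of the $h$ largest elements of $S$. The rest of $S$ is an arbitrary set of elements of $C\setminus\{a\}$ smaller than $\min S_0$. The signs therefore cancel unless $\min S_0=\min C$, which leaves $\binom{l-2}{h-1}$ prefixes. Adding the two counts gives the bound.
\end{proof}

\noindent
{\bf The Haar step.} We first expand $F$ on $P_ku_A$ and the $P_k(wg_\alpha)$ with $|w|<k$, following the proof of Lemma \ref{lem:haar}. We keep the tables $P_0F,\dots,P_kF$ of the current remainder. Computing them at the start costs at most $2N$ operations, and subtracting the multiple of $u_A$ costs at most $k+1\le N$.

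For $j=0,\dots,k-1$, the coefficients in \eqref{eq:step} are read in the table $P_{j+1}F$. With $l=m-j$, there are $(l-1)m!/l!$ of them. By Lemmas \ref{lem:brackets} and \ref{lem:support}, updating the table $P_{j+h}F$, for $1\le h\le k-j$, costs at most
\[
(l-1)\frac{m!}{l!}\,2^h\binom{l-1}{h-1}\le N_{j+h}\,\frac{2^h}{(h-1)!}
\]
additions and subtractions. The sum over $j$ and $h$ is at most $2N\cdot2\mathrm e^2<30N$. The step thus costs at most $33N$. Its inverse only accumulates the same terms in the last table, and satisfies the same bound.

\medskip\noindent
{\bf Iteration.} For each atom $\alpha=(C,a)$, the coefficients of the $P_k(wg_\alpha)$ form a function of $w\in\Gamma(A\setminus C)$, with $|A\setminus C|\le k-1$. Apply the Haar step, with $r=1$, to each of these functions that involves at least two items, and continue in the same way. Each round removes at least two items, so there are at most $k$ rounds in all. The tables treated in one round have at most $N$ entries together. With at most $33kN$ operations, we obtain the coordinates of $F$ on the $P_ke^A_\omega$, for $r$-visible $\omega$. The inverse runs the rounds backward.

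\medskip\noindent
{\bf From strings to clusters.} A \emph{state} is a pair $(\omega,i)$, where $\omega=(\alpha_1,\dots,\alpha_s)$ has its content in $A$ and $1\le i\le s$. If $\alpha_i$ lies in the $j$th cluster $\xi_j=(\alpha_x,\dots,\alpha_y)$ of $\omega$, set
\[
E(\omega,i)=P_k\left(u_{A\setminus c(\omega)}\,g_{\xi_1}\cdots g_{\xi_{j-1}}\,g_{\alpha_x}\cdots g_{\alpha_{i-1}}\;g_{(\alpha_i,\dots,\alpha_y)}\;g_{\alpha_{y+1}}\cdots g_{\alpha_s}\right).
\]
This is $P_ke^A_\omega$ when $i$ ends the first cluster, and $P_k\psi^A_\omega$ when $i$ starts the last cluster. It is zero when $\omega$ is not $r$-visible, as in the proof of Proposition \ref{prop:marg}. Two relations hold.
\begin{enumerate}
\item[(a)] If $i$ starts a cluster and $i'$ ends the next one, then $E(\omega,i)=E(\omega,i')$.
\item[(b)] If $x<i\le y$, then $E(\omega,i)=E(\omega,i-1)+E(\omega',i-1)$, where $\omega'$ is obtained by moving $\alpha_{i-1}$ to just after $\alpha_y$.
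\end{enumerate}
Relation (b) is the identity $YZ=[Y,Z]+ZY$. The first $j-1$ clusters of $\omega'$ are those of $\omega$, and its $j$th cluster is $\xi_j$ without $\alpha_{i-1}$.

Read from left to right, these relations rewrite the $P_ke^A_\omega$ in terms of the $P_k\psi^A_\omega$. Each use of them increases the pair $(j,-i)$ lexicographically. Treating the states in this order, each state passes its accumulated coefficient once, to at most two others. For the inverse, read (a) from right to left and solve (b) for $E(\omega,i-1)$. Each use then decreases $(j,y-i)$ lexicographically, and the same count applies.

In an $r$-visible string, the atoms before the last one cover at most $k-1$ items, so there are at most $k$ atoms. At most $kN$ states have to be treated, at a cost of at most $2kN$. The total is at most $35kN$.\qed

\section{Proofs of Propositions \ref{prop:symmetric} and \ref{prop:overlap}}
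\label{app:assumptions}

\begin{proof}[Proof of Proposition \ref{prop:symmetric}]
Sufficiency follows from Theorem \ref{th:class}. For necessity, note that $V(A)\cap V(A')=V(A\cap A')$. Indeed, evaluate a function of this intersection on rankings of $A$ followed by $u_{\n\setminus A}$: their restriction to $A'$ depends only on their restriction to $A\cap A'$.

Suppose that $\mathcal F$ admits an MRA. Call $(A,D)$ \emph{good} if $|A|\le n/2$ and $V(A',D)$ is coordinate for all $A'$ with $|A'|=|A|$. The members of $\mathcal F$ are good. For $a\in A$ and $a'\notin A$, Lemma \ref{lem:inter} gives
\[
V(A,D)\cap V\big((A\setminus\{a\})\cup\{a'\},D\big)=V(A\setminus\{a\},D^-).
\]
So if $(A,D)$ is good, then so is $(A\setminus\{a\},D^-)$.

Let $(A,D)$ be good, and choose an injection $a\mapsto a'$ from $A$ to its complement. The relabelings $T_{(a\,a')}$ commute, and $T_{(a\,a')}$ fixes every function in $V(A\setminus\{a\})$. Hence $\prod_{a\in A}(1-T_{(a\,a')})$ vanishes on $V^<(A)$. Every $g\in V^<(A)$ is therefore a signed sum of functions $T_\tau g$ with $\tau(A)\ne A$. If also $g\in V(A,D)$, then \eqref{eq:distrib} and Lemma \ref{lem:inter} give
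\[
g\in\sum_{A'\ne A,\ |A'|=|A|}\big(V(A,D)\cap V(A',D)\big)\subset\sum_{a\in A}V(A\setminus\{a\},D^-).
\]
So \eqref{eq:star} holds for good pairs, and Steps 1 and 2 apply unchanged. In Step 3, take $g=f-(-1)^rf'$. Then $f$ lies in the sum of $U'$ and of coordinate subspaces of spaces $V(B')$, with $|B'|=|B|$ and $B'\ne B$. Each of these summands meets $U$ in the constants. By \eqref{eq:distrib}, $f$ is constant, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
Knowing $o(\sigma)$ is the same as knowing the order of the two ends of each edge. If the graph is a disjoint union of cliques, this is a complete ranking of each clique, and Theorem \ref{th:main} applies.

Otherwise there are edges $\{x,y\}$ and $\{y,z\}$, with $x\ne z$, such that $\{x,z\}$ is not an edge. Let $U_y=V_o\cap V(\{x,y,z\})$. Putting the other items last shows that a function in $U_y$ is unchanged when $x$ and $z$ are adjacent in the ranking of $\{x,y,z\}$ and are exchanged. Moreover $U_y$ contains the indicator $f_y$ that $y$ is first among the three. Define $U_x,U_z,f_x,f_z$ by relabeling. If an MRA exists, the three spaces are coordinate. Since $f_y=1-f_x-f_z$, Equation \eqref{eq:distrib} gives
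\[
f_y\in(U_y\cap U_x)+(U_y\cap U_z)\subset V(\{x,y\})+V(\{y,z\}).
\]
But $f_y=\I\{y\succ x\}\,\I\{y\succ z\}$, and the two indicators take all four pairs of values. Their product is not the sum of a function of the first and a function of the second.
\end{proof}

\end{document}
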